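# A CENTRAL LIMIT THEOREM FOR EMPIRICAL PROCESSES UNDER LIMITED INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample of size $n$ from a distribution $P$ is $k$-wise independent if every $k$ of its members are independent. Let $k$ exceed an absolute constant, and index the empirical process of such a sample by any countable class of square integrable functions. Its expected supremum is shown to be at most a constant multiple of the sum of two terms: the same quantity for an independent sample, and $n^{1/2}\beta$, where $\beta$ is any scale at which the sample entropy of the class is at most $k$. Consequently every countable Donsker class keeps its functional central limit theorem under $k_n$-wise independence, provided $k_n\to\infty$ and $k_n$ dominates the entropy at some scale $o(n^{-1/2})$. Among sequences $k_n\to\infty$, exact thresholds follow. All such classes of sets are preserved if and only if $\liminf k_n/n^{1/2}>0$. All such classes of functions with entropy $O(\delta^{-\alpha})$, where $0<\alpha<2$, are preserved if and only if $k_n/n^{\alpha/2}\to\infty$.

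*Mathematics subject classification*: primary 60 F 17; secondary 60 E 15.

*Keywords and phrases*: Donsker class, $k$-wise independence, entropy, comparison inequality, functional central limit theorem.

## Introduction

In this paper I ask how much independence the functional central limit theorem for empirical processes needs. I give a sufficient condition that applies to every countable Donsker class and involves only its entropy at a single scale. For several natural families of classes the condition is also necessary.

Let $\xi_1,\ldots,\xi_n$ each have distribution $P$, let $P_n$ be their empirical measure, and index $X_n=n^{1/2}(P_n-P)$ by a countable class $\mathcal F$ in $L^2(P)$. For independent observations, Pollard (1982) proved that $X_n$ converges to a gaussian process if $\mathcal F$ has a square integrable envelope and a combinatorial entropy that grows slowly enough. He called such classes sparse. The growth condition is not necessary for that conclusion (Dudley 1987). The entropy has a second role, however, which appears only when independence is weakened.

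Pollard's proof splits a double sample into pairs and interchanges the members of each pair at random. That operation preserves the law of an independent sample, but not the law of a sample in which only every $k$ observations are independent. For a standard example, in the manner of Joffe (1974), take independent uniform variables $U_0,\ldots,U_{k-1}$ and put

$$\xi_i=U_0+U_1i+\cdots+U_{k-1}i^{k-1}\pmod 1 .$$

Any $k$ of these are independent and uniform, yet the first $k$ determine all the others.

Mark with an asterisk the objects built from a fully independent sample. Write $H(\beta)$ for the entropy of $\mathcal F$ on independent samples (Definition 4). The Main Theorem shows that, for $k$ above an absolute constant, every $k$-wise independent sample satisfies

$$\mathbf P\sup_{\mathcal F}|X_n(f)|\le C\Big(\mathbf P\sup_{\mathcal F}|X_n^*(f)|+n^{1/2}\beta\Big)\qquad\text{whenever }H(\beta)\le k. \tag{1}$$

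(Here $\mathbf P$ denotes both probability and expectation, and a set doubles as its indicator.) The first term is the true size of the independent process, so any method of proving the Donsker property can be fed into (1). Theorem 7 derives the thresholds stated in the abstract. These are exact for whole families of classes; a particular class may need much less independence. I do not prove a reverse form of (1).

The closest earlier work known to me is of two kinds. Schmidt, Siegel and Srinivasan (1995) gave tail bounds for a single $k$-wise independent sum. Such bounds can be added over a finite class, as in the geometric sampling results of Goodrich and Ramos (1997), but the outcome then depends on the size of that class. For partial sums, Narayanan (2018) proved maximal inequalities under 4-wise independence and showed that pairwise independence can cost a logarithmic factor. No fixed $k$ guarantees even the one dimensional central limit theorem (Bradley and Pruss 2009), so I take $k_n\to\infty$. Limit theorems for mixing sequences, such as that of Arcones and Yu (1994), need approximate independence of long blocks, which the example above lacks.

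The proof uses two deep theorems about independent sampling, due to Bednorz and Martynek (2022) and to Park and Pham (2024). The second provides a small family of configurations that account for all large values of a positive process. I apply it to the sum of the $k$ largest terms, for which only configurations of at most $k$ points matter. Random thinning then brings larger clusters of observations within reach of the same argument.

## 2. Samples and Donsker classes

All classes are countable, which disposes of measurability. Write $\|\cdot\|$ for the $L^2(P)$ norm, and $[\delta]$ for the class of differences $f-f'$ of members of $\mathcal F$ with $\|f-f'\|<\delta$. The letter $C$ denotes absolute constants, which may change from line to line.

**1 DEFINITION.** For $k\ge2$, call $\xi_1,\ldots,\xi_n$ a *$k$-wise independent sample* from $P$ if each $\xi_i$ has distribution $P$ and every subfamily of at most $k$ of them is independent.

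**2 DEFINITION.** Call $\mathcal F$ a *Donsker class* if it is totally bounded in $L^2(P)$, and the processes $X_n^*$ have bounded paths and converge in distribution, under the uniform norm, to a gaussian process $X$ with bounded, uniformly continuous paths. Call a sequence $k_n\to\infty$ *adequate* for $\mathcal F$ if $X_n$ converges in the same sense to $X$ whenever, for each $n$, it is built from a $k_n$-wise independent sample.

Convergence in distribution is meant as in van der Vaart and Wellner (1996). By their Lemma 2.3.11, for a Donsker class the independent processes satisfy

$$\lim_{\delta\to0}\limsup_n\mathbf P\sup_{[\delta]}|X_n(g)|=0. \tag{2}$$

By their Lemma 2.9.1, so do the processes $n^{-1/2}\sum\zeta_ig(\xi_i^*)$, where the $\zeta_i$ are independent standard normal multipliers.

**3 LEMMA.** *Let $\mathcal F$ be a Donsker class, and let $X_n$ be built from $k_n$-wise independent samples with $k_n\to\infty$. If* (2) *holds then $X_n$ converges in distribution to $X$.*

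PROOF. For bounded $f$, the $p$th moments of $X_n(f)$ and $X_n^*(f)$ agree once $k_n\ge p$, so the two have the same normal limit. The bound $\mathbf PX_n(g)^2\le\|g\|^2$ extends this to all $f$ in $L^2(P)$. Linearity gives finite dimensional convergence. Now apply Theorems 1.5.4 and 1.5.7 of van der Vaart and Wellner (1996).

## 3. The entropy condition

I use a random entropy of the kind studied by Koltchinskii (1981) and Giné and Zinn (1984). It refers to independent samples only.

**4 DEFINITION.** Let $D(\delta,Q)$ be the supremum of the sizes of subsets of $\mathcal F$ whose members are more than $\delta$ apart in $L^2(Q)$. The *sample entropy* $H(\delta)$ is the smallest $h$ in $[0,\infty]$ such that

$$\mathbf P\{\log D(\delta,P_m^*)>h\}\le 1/10\qquad\text{for every }m.$$

Passing to a subclass cannot increase $H$. The law of large numbers gives $\log D(\delta,P)\le H(\delta)$. Because a maximal separated set is a net, the entropy of the class of differences at $4\delta$ is at most $2H(\delta)$.

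Suppose $\mathcal F$ has an envelope $F$ in $L^2(P)$, and let $H_F$ be the combinatorial entropy of Pollard (1982, Definition 6), with repeated points allowed. Markov's inequality for $P_m^*F^2$ gives

$$H(\delta)\le H_F\big(\delta/(7\|F\|)\big).$$

Each entropy hypothesis below may therefore be checked with $H_F$.

**5 MAIN THEOREM.** *There are absolute constants $C$ and $k_0$ for which the following hold.*

(i) *Let $\mathcal F$ be a countable class in $L^2(P)$, and suppose $H(\beta)<\infty$. For every $k$-wise independent sample with $k\ge k_0$,*

$$\mathbf P\sup_{\mathcal F}|X_n(f)|\le Ce^{CH(\beta)/k}\Big(\mathbf P\sup_{\mathcal F}|X_n^*(f)|+n^{1/2}\beta\Big). \tag{3}$$

*If the functions are integer valued, $n^{1/2}\beta$ may be replaced by $n^{1/2}\beta^2$.*

(ii) *A sequence $k_n\to\infty$ is adequate for a Donsker class if $H(\beta_n)=O(k_n)$ for some $\beta_n=o(n^{-1/2})$. For a Donsker class of sets, $\beta_n=o(n^{-1/4})$ is enough.*

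The proof occupies Sections 4 and 5. To see what the theorem says about an arbitrary Donsker class, I need a bound on $H$. It comes from the familiar use of Sudakov's inequality, as in Giné and Zinn (1984).

**6 LEMMA.** *For every Donsker class, $\delta^2H(\delta)\to0$ as $\delta\to0$.*

PROOF. Fix $\varepsilon>0$. Let $\Gamma_m$ be the conditional expectation, given the sample, of $\sup_{[\eta]}|m^{-1/2}\sum_{i\le m}\zeta_ig(\xi_i^*)|$. Choose $\eta$ and $m_0$ so that $\mathbf P\Gamma_m\le\varepsilon$ for $m\ge m_0$. Split $\mathcal F$ into finitely many cells, say $N$, of diameter less than $\eta$. Sudakov's inequality (Ledoux and Talagrand 1991, Theorem 3.18), applied conditionally in each cell, gives

$$\log D(\delta,P_m^*)\le\log N+C\Gamma_m^2/\delta^2 .$$

For $m\ge m_0$ we have $\Gamma_m\le10\varepsilon$ with probability at least $9/10$.

The function $\sup|f|$ is finite almost surely. For some $B$ it is therefore at most $B$ at all of the first $m_0$ observations, with probability at least $9/10$. On that event $\log D(\delta,P_m^*)\le m_0\log(1+2B/\delta)$ for $m<m_0$. Thus $\limsup\delta^2H(\delta)\le C\varepsilon^2$.

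Each Donsker class therefore has an adequate sequence of order $o(n)$, and each Donsker class of sets has one of order $o(n^{1/2})$. In the next theorem the space and the distribution $P$ may vary along with the class.

**7 THEOREM.** *Let $k_n\to\infty$ and $0<\alpha<2$. The sequence $\{k_n\}$ is adequate*

(i) *for all Donsker classes if and only if $\liminf k_n/n>0$;*

(ii) *for all Donsker classes of sets if and only if $\liminf k_n/n^{1/2}>0$;*

(iii) *for all Donsker classes with $H(\delta)=O(\delta^{-\alpha})$ if and only if $k_n/n^{\alpha/2}\to\infty$;*

(iv) *for all Donsker classes of sets with $H(\delta)=O(\delta^{-\alpha})$ if and only if $k_n/n^{\alpha/4}\to\infty$.*

*The condition in* (iii) *is also necessary and sufficient for the smaller family of classes with a square integrable envelope and $H_F(\delta)=O(\delta^{-\alpha})$.*

PROOF. For sufficiency in (i), Lemma 6 provides $\beta_n=o(n^{-1/2})$ with $H(\beta_n)=o(n)$. In (ii) it provides $\beta_n=o(n^{-1/4})$ with $H(\beta_n)=o(n^{1/2})$. In (iii) and (iv) take $\beta_n=k_n^{-1/\alpha}$. The classes in the last assertion are Donsker classes by Pollard's theorem.

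One construction proves necessity in all cases. Take sample sizes with $n_{j+1}\ge16n_j$, and put $\kappa_j=k_{n_j}$. Set

$$(a_j,\theta_j)=(n_j^{-1/2},1)\ \text{ in (i) and (iii)},\qquad (a_j,\theta_j)=(1,n_j^{-1/2})\ \text{ in (ii) and (iv)}.$$

Write $\sigma_j=a_j\theta_j^{1/2}$, so that $\sigma_{j+1}\le\sigma_j/2$. If the stated condition fails, the $n_j$ can be chosen to make $\kappa_j\sigma_j^2\le4^{-j}$ in (i) and (ii), or $\kappa_j=O(\sigma_j^{-\alpha})$ in (iii) and (iv). In every case

$$a_j\theta_jn_j^{1/2}=1,\qquad\sum_j\sigma_j\kappa_j^{1/2}<\infty. \tag{4}$$

Choose primes $q_j\ge n_j^3$. The $j$th coordinate space consists of the plane over the field with $q_j$ elements, carrying mass $\theta_j$ spread uniformly, and one extra point carrying the remaining mass. Let $P$ be the product measure. The $j$th *block* consists of $a_j$ times the indicators of the graphs, in the $j$th plane, of polynomials of degree less than $\kappa_j$. Let $\mathcal F$ be the union of the blocks together with zero.

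A graph is determined by any $\kappa_j$ of its points, so the graphs shatter no set of $\kappa_j+1$ points. For a probability measure $Q$, put $\sigma_j(Q)^2=a_j^2Q(j\text{th plane})$. Haussler's (1995) packing bound shows that the packing number $D_j$ of the block satisfies

$$\log\big(1+D_j(\delta,Q)\big)\le C\kappa_j\log\big(2+\sigma_j(Q)^2/\delta^2\big). \tag{5}$$

By Theorem 2.14.1 of van der Vaart and Wellner (1996), the expected supremum of $|X_m^*|$ over the block is at most $C\sigma_j\kappa_j^{1/2}$ for every $m$. Each block is finite, and each nonzero member of $\mathcal F$ is isolated in $L^2(P)$. For fixed $J$ and small $\delta$, the nonzero members of $[\delta]$ therefore involve only zero and the blocks beyond the $J$th. By (4), condition (2) holds for independent samples. Since $\sigma_j\to0$ the class is totally bounded, so it is a Donsker class.

Next check the entropy in cases (iii) and (iv). Note that $\mathbf P\sigma_j(P_m^*)^2=\sigma_j^2$. By Markov's inequality, with probability at least $19/20$ every block with $\sigma_j\le\delta/11$ lies within $\delta/2$ of zero in $L^2(P_m^*)$. On that event $\log D(\delta,P_m^*)$ is at most the sum of the bounds (5) over the other blocks. By Jensen's inequality this sum has expectation at most

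$$C\sum_{\sigma_j>\delta/11}\kappa_j\log(2+\sigma_j^2/\delta^2)=O(\delta^{-\alpha}).$$

Markov's inequality now gives $H(\delta)=O(\delta^{-\alpha})$. In case (iii), $\sigma_j(Q)\le\sigma_j$ for every $Q$, so the same calculation bounds $H_F$ for the envelope $F=1$.

It remains to construct a bad sample of size $n_j$. Generate all coordinates except the $j$th independently. In the $j$th coordinate, send each observation to the plane independently with probability $\theta_j$, and give it an independent uniform abscissa $x_i$. Choose a polynomial $\rho$ of degree less than $\kappa_j$ uniformly at random. Let the ordinate be $\rho(x_i)$ if $x_i$ has not occurred before, and an independent uniform element otherwise. Given the abscissae, any $\kappa_j$ ordinates are independent and uniform. The sample is thus $\kappa_j$-wise independent.

With probability tending to one the abscissae are distinct, and then every observation in the plane lies on the graph of $\rho$. Since $n_j\theta_j\to\infty$, the value of $X_{n_j}$ at the corresponding function tends to one in probability, by (4). That function lies within $\sigma_j$ of zero. Convergence to a process with uniformly continuous paths is impossible.

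For classes of logarithmic entropy, part (ii) of the Main Theorem asks for $k_n$ of order $\log n$. For bounded classes, using (3) at several scales removes that requirement.

**8 COROLLARY.** *Suppose $\mathcal F$ has envelope $F=1$ and $H_F(\delta)=O(\log(1/\delta))$. Then every sequence $k_n\to\infty$ is adequate.*

PROOF. Here the implied constants may depend on $\mathcal F$. Theorem 2.1 of van der Vaart and Wellner (2011) gives

$$\mathbf P\sup_{[\delta]}|X_n^*(g)|=O\big(\delta^{1/2}+n^{-1/2}\log(1/\delta)\big)\qquad\text{for }\delta\le1/2 .$$

Let $\pi_j$ map $\mathcal F$ to a $2^{-j}$-net of size $2^{O(j)}$, and put $J=\lceil\log_2n\rceil$. Express $f-f'$ in $[2^{-i}]$ through $\pi_if-\pi_if'$, the successive differences $\pi_j-\pi_{j-1}$ at $f$ and $f'$ for $i<j\le J$, and two remainders. The terms at level $j$ range over $2^{O(j)}$ members of $[2^{2-j}]$, and the remainders lie in $[2^{2-J}]$.

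Apply (3) to each finite level with $\beta\to0$, and to the remainders with $\beta=2^{-J}$. For large $k_n$ the exponential factor at level $j$ is at most $2^{j/4}$. Hence $\mathbf P\sup_{[2^{-i}]}|X_n(g)|$ is of order at most

$$\sum_{j=i}^J2^{j/4}\big(2^{-j/2}+jn^{-1/2}\big)+n^{1/2}2^{-3J/4}=O(2^{-i/4})+o(1).$$

Lemma 3 completes the proof.

## 4. Comparison with independent samples

Here are the two results on independent sampling that take the place of symmetrization. In both, $L\ge1$ is an absolute constant. Write $S_n=n^{1/2}X_n$.

**9 THEOREM** (Park and Pham 2024). *Let $\mathcal G$ be a finite class of nonnegative functions on a finite set $Y$, not all zero. Define $w(V)=\max_{\mathcal G}\sum_{y\in V}g(y)$. Let $Y_p$ contain each point of $Y$ independently with probability $p$, where $0<p<1$. There is a family $\mathcal W$ of subsets of $Y$, with $\sum_{\mathcal W}p^{|W|}\le1/2$, such that every $V$ with $w(V)\ge L\,\mathbf Pw(Y_p)$ contains a member of $\mathcal W$.*

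A nested sequence of partitions $\mathcal A_0,\mathcal A_1,\ldots$ is *admissible* if $|\mathcal A_0|=1$ and $|\mathcal A_l|\le2^{2^l}$. Write $A_l(f)$ for the cell containing $f$. For $a=1,2$, the functional $\gamma_a$ is the infimum over admissible sequences of $\sup_f\sum_l2^{l/a}\operatorname{diam}A_l(f)$.

**10 THEOREM** (Bednorz and Martynek 2022; Talagrand 2021, Theorem 6.8.3). *Let $\mathcal F$ be a finite class in $L^2(P)$ with zero means. For each $n$ there are classes $\mathcal F_1$ and $\mathcal F_2$, with $0\in\mathcal F_1$ and $\mathcal F\subseteq\mathcal F_1+\mathcal F_2$, such that each of*

$$n^{1/2}\gamma_2(\mathcal F_1,L^2),\qquad\gamma_1(\mathcal F_1,L^\infty),\qquad\mathbf P\sup_{\mathcal F_2}\sum_{i\le n}|g(\xi_i^*)|$$

*is at most $L\,\mathbf P\max_{\mathcal F}|S_n^*(f)|$.*

Fix a $k$-wise independent sample of size $n$ and a finite class $\mathcal G$ of nonnegative functions. Define

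$$T=\max_{\mathcal G}\ \max_{|I|\le k}\ \sum_{i\in I}g(\xi_i),\qquad\mu_m=\mathbf P\max_{\mathcal G}\sum_{i\le m}g(\xi_i^*).$$

The sequence $\mu_m$ is increasing and subadditive. Put $K=6L$.

**11 LEMMA.** *If $0\le g\le b$ for each $g$ in $\mathcal G$, and $\mu_m\le\mu$, then*

$$\mathbf P\{T>K\mu+b\}\le(n/m)^2 .$$

PROOF. I may assume $n\le m$ and $\mu>0$. Approximating from below by simple functions, I may also assume that the sample space consists of finitely many atoms $x$ with probabilities $p_x>0$, and that the functions are not all zero.

For a large integer $N$, replace each atom by $\lceil Np_x\rceil$ copies, and call the resulting set $Y$. Move each observation to one of the copies of its atom, using independent uniform choices. The new observations are $k$-wise independent, and each hits a given point of $Y$ with probability at most $1/N$. They are therefore distinct with probability at least $1-n^2/N$. They cover a given set $V$ of at most $k$ points with probability at most $(n/N)^{|V|}$.

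Take $p=m/N$. As $N\to\infty$, the numbers of copies of the atoms in $Y_p$ converge to independent Poisson variables with means $mp_x$. These are the counts for an independent sample whose size $\nu$ is Poisson with mean $m$. Hence

$$\lim_N\mathbf Pw(Y_p)=\mathbf P\mu_\nu\le\mu\,\mathbf P\lceil\nu/m\rceil\le2\mu .$$

For large $N$, Theorem 9 gives a family $\mathcal W$ with a member inside every set $V$ for which $w(V)\ge3L\mu$. No member of $\mathcal W$ is empty.

Suppose the new observations are distinct and $T>6L\mu+b$. Then some $g$ gives weight more than $6L\mu+b$ to a set of at most $k$ of them. A minimal subset of weight at least $3L\mu$ has weight less than $3L\mu+b$, so its complement in that set also has weight at least $3L\mu$. The observations thus cover two disjoint members $W,W'$ of $\mathcal W$ with $|W|+|W'|\le k$. The probability of this is at most

$$\Big(\sum_{\mathcal W}(n/N)^{|W|}\Big)^2\le\Big(\frac nm\sum_{\mathcal W}p^{|W|}\Big)^2\le(n/m)^2 .$$

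Let $N\to\infty$.

The use of two disjoint configurations to square a tail probability, like the truncation in the next proof, follows Hoffmann-Jørgensen (1974).

**12 COROLLARY.** *For every finite class of nonnegative integrable functions, $\mathbf PT\le C\mu_n$.*

PROOF. Put $G=\max_{\mathcal G}g$ and $b=2\mu_n$. With probability at least $1/2$, none of the $G(\xi_i^*)$ exceeds $b$. By considering the events on which exactly one does,

$$\mu_n\ge\mathbf P\max_iG(\xi_i^*)\ge\tfrac12nPG\{G>b\}.$$

Observations with $G>b$ therefore contribute at most $2\mu_n$ to $\mathbf PT$. Let $T'$ be the analogue of $T$ for the functions $g\{G\le b\}$. Lemma 11 with $m=jn$ gives $\mathbf P\{T'>(Kj+2)\mu_n\}\le j^{-2}$. Sum over $j$.

To pass from the $k$ largest terms to the whole sum, let $Z_g(\tau)$ count the indices with $g(\xi_i)>\tau$. The integral of $\min(Z_g(\tau),k)$ over $\tau>0$ is the sum of the $k$ largest values. Consequently

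$$\sum_ig(\xi_i)\le T+\int_0^\infty(Z_g(\tau)-k)^+\,d\tau . \tag{6}$$

**13 THEOREM.** *For every finite class $\mathcal F$ in $L^2(P)$ and every $k$-wise independent sample,*

$$\mathbf P\max_{\mathcal F}|S_n(f)|\le C|\mathcal F|^{2/k}\,\mathbf P\max_{\mathcal F}|S_n^*(f)| .$$

PROOF. Write $E^*$ for the last expectation and $\lambda=|\mathcal F|^{2/k}$. Centre the functions and apply Theorem 10. Keep one decomposition $f=f_1+f_2$ for each $f$, and discard all unused functions except the zero in $\mathcal F_1$.

Let $\mathcal G$ consist of the functions $|f_2|$, so that $nPg\le\mu_n\le LE^*$. For $Z=Z_g(\tau)$, independence of $k$-tuples gives

$$\mathbf P\big[(Z-k)^+\big]^k\le\mathbf PZ(Z-1)\cdots(Z-k+1)\le\big(nP\{g>\tau\}\big)^k .$$

By Minkowski's inequality the integral in (6) has $L^k$ norm at most $nPg$. Its maximum over $\mathcal G$ therefore has expectation at most $|\mathcal F|^{1/k}\mu_n$. Together with Corollary 12, this yields $\mathbf P\max|S_n(f_2)|\le C\lambda E^*$.

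For $\mathcal F_1$, intersect nearly optimal partitions for $\gamma_2$ and $\gamma_1$, and shift the index by one. The result is an admissible sequence with

$$\sum_ld_l(A_l(f_1))\le CE^*,\qquad\text{where }d_l(A)=(2^ln)^{1/2}\operatorname{diam}_2A+2^l\operatorname{diam}_\infty A .$$

Let $l_0\ge1$ be the largest integer with $2^{l_0}\le k$, and replace $\mathcal A_{l_0}$ by the partition into single points. Choose a representative in each cell, taking zero at level $0$. For $1\le l\le l_0$, a *link* at level $l$ is the difference between the representatives of a cell and its parent. Each $f_1$ is a sum of one link from each level. Because $2^{l_0}>k/2$, every level $l$ has at most $(2\lambda)^{2^l}$ links.

Let $u$ be a link at level $l$ with parent cell $A$. The moments of order $2^l$ of $S_n(u)$ and $S_n^*(u)$ coincide. Bernstein's inequality thus bounds the $L^{2^l}$ norm of $S_n(u)$ by $Cd_{l-1}(A)$. For $t\ge2$, the probability that some link has $|S_n(u)|>2Ct\lambda\,d_{l-1}(A)$ is at most $\sum_{l\ge1}t^{-2^l}\le2t^{-2}$. Add along the links and integrate over $t$ to obtain $\mathbf P\max|S_n(f_1)|\le C\lambda E^*$.

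The theorem has a consequence for vector sums. A norm on $\mathbf R^d$ is determined within a factor of two by $5^d$ linear functionals. If $Y_1,\ldots,Y_n$ are identically distributed, square integrable, centred and $k$-wise independent with $k\ge d$, then

$$\mathbf P\Big\|\sum Y_i\Big\|\le C\,\mathbf P\Big\|\sum Y_i^*\Big\|$$

for every norm on $\mathbf R^d$, with one absolute constant.

## 5. Proof of the main theorem

Take $k_0=\lceil24K\rceil$. For part (i), monotone convergence allows me to assume that $\mathcal F$ is finite. I may also assume $k\le n$, since otherwise the sample is independent.

Put $h=H(\beta)$. A maximal $\beta$-separated subset $\mathcal F_0$ of $\mathcal F$ in $L^2(P)$ has at most $e^h$ members. Choose $\pi f$ in $\mathcal F_0$ within $\beta$ of $f$, and write $r_f=|f-\pi f|$. Theorem 13 takes care of $\mathcal F_0$. There is no bound on the number of remainders $r_f$, however, and the sample might crowd into a set where one of them is large. Measure that crowding by

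$$Z(\tau)=\max_f\#\{i\le n:r_f(\xi_i)>\tau\}.$$

Put $s=\lfloor k/(24K)\rfloor$, so that $s\ge1$ and $s\ge k/(48K)$. Put $\Lambda=e^{2h/s}$.

**14 LEMMA.** *For every $\tau>0$, $\ \mathbf P(Z(\tau)-k)^+\le C\Lambda n\beta^2/\tau^2$.*

PROOF. Define

$$\eta=\beta^2/\tau^2,\qquad M=\lfloor s/(160\eta)\rfloor,\qquad m=\lfloor M/(16\Lambda)\rfloor .$$

If $m=0$ then $\Lambda\eta\ge1/2720$, and the assertion follows from $Z(\tau)\le n$. So suppose $m\ge1$, in which case

$$k/m\le C\Lambda\eta . \tag{7}$$

Let $Z^*$ be the analogue of $Z(\tau)$ for an independent sample of size $m$. I first show that

$$\mathbf P\{Z^*\ge3s\}\le1/2, \tag{8}$$

using a permutation argument of the kind introduced by Vapnik and Červonenkis (1971).

Extend the independent sample to size $M$. On $\{Z^*\ge3s\}$ choose, as a function of the first $m$ observations, an $f$ for which $r_f>\tau$ at $3s$ or more of them. The number of later observations with $r_f>\tau/4$ has conditional expectation at most $16M\eta\le s/10$. It exceeds $s$ with probability at most $1/10$.

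Except on another event of probability at most $1/10$, the class has a $\beta$-net in $L^2(P_M^*)$ with at most $e^h$ members. Choose this net as a symmetric function of the $M$ observations. Let $\phi$ be a member within $\beta$ of $f$. Then $|f-\phi|>\tau/4$ at no more than $16M\eta\le s$ observations. Off the two exceptional events, the set

$$B=\{i\le M:|\phi-\pi f|(\xi_i^*)>\tau/2\}$$

therefore has at least $2s$ members in $\{1,\ldots,m\}$ and at most $2s$ members elsewhere.

There are at most $e^{2h}$ possible pairs $(\phi,\pi f)$. Permute the observations at random. A given set of size $v\ge2s$ has at least half its members moved into the first $m$ places with probability at most

$$2^v(m/M)^{v/2}\le(4m/M)^s\le4^{-s}e^{-2h}.$$

Thus $\mathbf P\{Z^*\ge3s\}\le\frac1{10}+\frac1{10}+\frac14$, which proves (8).

Restart the independent sample at the first time some set $\{r_f>\tau\}$ has received $3s$ points. At that time no such set has received more. Induction gives $\mathbf P\{Z^*\ge3sj\}\le2^{-j}$, and so $\mathbf PZ^*\le6s$.

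Now return to the $k$-wise independent sample, and fix $t$ with $k\le t\le n$. Independently of the sample, select $n'=\lceil nk/t\rceil$ of its indices at random. On $\{Z(\tau)\ge t\}$, the number of selected observations in a maximizing set is hypergeometric, with mean at least $k$ and variance at most its mean. By Chebyshev's inequality it is at least $k/2$ with conditional probability at least $1/2$.

The selected observations form a $k$-wise independent sample. Apply Lemma 11 to them, with the indicators $\{r_f>\tau\}$, with $b=1$ and with $\mu=6s$. Since $K\mu+1<k/2$, that lemma and (7) give

$$\mathbf P\{Z(\tau)\ge t\}\le2(n'/m)^2\le(C\Lambda n\eta/t)^2 .$$

Integrate the smaller of this bound and one over $t$ to obtain the lemma.

To finish part (i), write $E^*=\mathbf P\max_{\mathcal F}|S_n^*(f)|$ and $\Delta=\max_fPr_f$. Then $\Delta\le\beta$, and $\Delta\le\beta^2$ for integer valued functions. Define $T$ and $\mu_n$ for the class of remainders. By (6),

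$$\max_{\mathcal F}|S_n(f)|\le\max_{\mathcal F_0}|S_n(f)|+n\Delta+T+\int_0^\infty(Z(\tau)-k)^+\,d\tau . \tag{9}$$

The first term on the right has expectation at most $Ce^{2h/k}E^*$, by Theorem 13.

Corollary 12 gives $\mathbf PT\le C\mu_n$, and $\mu_n$ involves only an independent sample. Let $\varepsilon_i$ be independent random signs. Symmetrization and the contraction inequality (Ledoux and Talagrand 1991, Lemma 6.3 and Theorem 4.12) give

$$\mu_n\le n\Delta+4\,\mathbf P\max_f\Big|\sum_i\varepsilon_i(f-\pi f)(\xi_i^*)\Big|\le5n\Delta+16E^* .$$

The last step centres $f-\pi f$, whose mean is at most $\Delta$ in absolute value, and then removes the signs.

By Lemma 14, the integral in (9) has expectation at most

$$\int_0^\infty\min\big(n,\ C\Lambda n\beta^2/\tau^2\big)\,d\tau\le C\Lambda^{1/2}n\beta .$$

For integer valued functions, $Z(\tau)=Z(1/2)$ when $0<\tau<1$, and Lemma 14 gives the bound $C\Lambda n\beta^2$ instead. Since $\Lambda\le e^{96Kh/k}$, dividing (9) by $n^{1/2}$ proves part (i).

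For part (ii), apply (3) to the class $[\delta]$ at the scale $4\beta_n$, where its entropy is at most $2H(\beta_n)=O(k_n)$. There is a constant $A$, independent of $\delta$ and $n$, such that for all large $n$

$$\mathbf P\sup_{[\delta]}|X_n(g)|\le A\Big(\mathbf P\sup_{[\delta]}|X_n^*(g)|+n^{1/2}\beta_n\Big).$$

For a class of sets the members of $[\delta]$ are integer valued, so $\beta_n^2$ replaces $\beta_n$. In either case the last term tends to zero. Condition (2) therefore passes from $X_n^*$ to $X_n$, and Lemma 3 gives the required convergence.

## References

M. A. Arcones and B. Yu (1994), 'Central limit theorems for empirical and U-processes of stationary mixing sequences', *J. Theoret. Probab.* **7**, 47–71.

W. Bednorz and R. Martynek (2022), 'The suprema of infinitely divisible processes', *Ann. Probability* **50**, 397–417.

R. C. Bradley and A. R. Pruss (2009), 'A strictly stationary, N-tuplewise independent counterexample to the central limit theorem', *Stochastic Process. Appl.* **119**, 3300–3318.

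R. M. Dudley (1987), 'Universal Donsker classes and metric entropy', *Ann. Probability* **15**, 1306–1326.

E. Giné and J. Zinn (1984), 'Some limit theorems for empirical processes', *Ann. Probability* **12**, 929–989.

M. T. Goodrich and E. A. Ramos (1997), 'Bounded-independence derandomization of geometric partitioning with applications to parallel fixed-dimensional linear programming', *Discrete Comput. Geom.* **18**, 397–420.

D. Haussler (1995), 'Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik-Chervonenkis dimension', *J. Combin. Theory Ser. A* **69**, 217–232.

J. Hoffmann-Jørgensen (1974), 'Sums of independent Banach space valued random variables', *Studia Math.* **52**, 159–186.

A. Joffe (1974), 'On a set of almost deterministic k-independent random variables', *Ann. Probability* **2**, 161–162.

V. I. Koltchinskii (1981), 'On the central limit theorem for empirical measures', *Theory Probab. Math. Statist.* **24**, 71–82.

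M. Ledoux and M. Talagrand (1991), *Probability in Banach spaces* (Springer).

S. Narayanan (2018), 'Pairwise independent random walks can be slightly unbounded', arXiv:1807.04910.

J. Park and H. T. Pham (2024), 'On a conjecture of Talagrand on selector processes and a consequence on positive empirical processes', *Ann. of Math.* **199**, 1293–1321.

D. Pollard (1982), 'A central limit theorem for empirical processes', *J. Austral. Math. Soc. (Series A)* **33**, 235–248.

J. P. Schmidt, A. Siegel and A. Srinivasan (1995), 'Chernoff-Hoeffding bounds for applications with limited independence', *SIAM J. Discrete Math.* **8**, 223–250.

M. Talagrand (2021), *Upper and lower bounds for stochastic processes* (Springer, second edition).

A. W. van der Vaart and J. A. Wellner (1996), *Weak convergence and empirical processes* (Springer).

A. W. van der Vaart and J. A. Wellner (2011), 'A local maximal inequality under uniform entropy', *Electron. J. Statist.* **5**, 192–203.

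V. N. Vapnik and A. Ya. Červonenkis (1971), 'On the uniform convergence of relative frequencies of events to their probabilities', *Theor. Probability Appl.* **16**, 264–280.
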